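# On the area of the attraction basins of Steffensen's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Steffensen's method, applied to a monic complex polynomial of degree $d\ge3$, converges only from a set of starting points whose area is bounded by an absolute constant. The supremum of this area tends to $\pi$ as $d\to\infty$. The proof rests on a bound, uniform in the coefficients, for the area of the non-escaping set of Newton's method for $pe^q$, where $p,q$ are polynomials, $q'$ is monic and $\deg q\ge3$. For monic polynomials of fixed degree $d\ge3$, the area for Steffensen's method tends to zero as the diameter of the set of roots tends to infinity. After a single predictor step of the modified Newton's method, it can be arbitrarily large.

*MSC:* 65H05, 37F10, 30C10

*Keywords:* Steffensen's method; Newton's method; Accessibility; Attraction basin; Pólya's inequality

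## 1. Introduction

Two classical iterations for a nonlinear equation $F(x)=0$ are Newton's method,

$$x_{k+1}=x_k-[F'(x_k)]^{-1}F(x_k),\quad k\ge0, \tag{1}$$

and Steffensen's method, in which a first-order divided difference replaces the derivative:

$$y_k=x_k+F(x_k),\qquad x_{k+1}=x_k-[x_k,y_k;F]^{-1}F(x_k),\quad k\ge0. \tag{2}$$

Both converge quadratically near a simple solution of a smooth equation. They differ in their *accessibility*, that is, in the set of starting points that lead to a solution.

Ezquerro, Hernández, Romero and Velasco [1] display this difference by drawing the attraction basins of both methods for $z^3-1=0$. Far fewer starting points succeed with (2) than with (1). As a remedy, they precede (2) by $N_0$ steps of the modified Newton's method

$$x_{j+1}=x_j-[F'(x_0)]^{-1}F(x_j). \tag{3}$$

Later work enlarges the set of points from which convergence is guaranteed [2,3] or modifies the method [4,5]. The dynamics of (2) on polynomials of low degree is explored in [6].

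Convergence theorems estimate the accessibility from below. We ask for an estimate from above: *how large can the attraction basins of Steffensen's method be, if $z^3-1$ is replaced by the most favourable polynomial?*

For a complex polynomial $p$, let $\mathcal A(p)$ be the set of all $x_0\in\mathbb C$ from which (2), with $F=p$, reaches or converges to a root. A change of scale reduces the problem to monic polynomials, so we put

$$\alpha_d=\sup\{\operatorname{area}\mathcal A(p):\ p\text{ monic of degree }d\}.$$

The roots may have any position and multiplicity. We prove that $\alpha_2=\infty$ and that, for $d\ge3$,

$$\pi\,9^{-1/(d-1)}\le\alpha_d\le\pi\,\bigl(80\,d^{12}\bigr)^{2/(d-1)^2}.$$

In particular, $\alpha_d\to\pi$. For Newton's method, in contrast, the basin of every root of a polynomial has infinite area; see [7].

The closest earlier result that we know concerns Newton's method for $pe^q$, with $p$ and $q$ polynomials. Haruta [8] proved that the immediate basins of the roots have finite area if $\deg q\ge3$. The area can be infinite if $\deg q=1$ [9]. Haruta's theorem treats each function separately, and we know of no previous bound that is uniform in $p$ and $q$. For monic $q'$ we obtain an explicit bound that depends only on the degrees and covers every orbit that does not tend to infinity. It is asymptotically sharp when $\deg q\to\infty$ and $\log\deg p=o(\deg q)$. The constant $\pi$ comes from Pólya's inequality for lemniscates, in the form given by Crane [10].

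In Section 2, we write Steffensen's method for $p$ as Newton's method for a function $pe^q$. Section 3 contains the uniform bound for such functions. In Section 4, we estimate $\alpha_d$ and study widely spread roots and the effect of predictor (3). Section 5 returns to the example of [1] and gives some numerical consequences.

We write $B(z,r)$ for the open disc with centre $z$ and radius $r$. An iteration that reaches a root stays there.

## 2. Steffensen's method as a Newton's method

Let $p$ have degree $d\ge2$ and let

$$S_p(z)=z-\frac{p(z)}{[z,z+p(z);p]}$$

be the iteration function of (2). Translating the variable of $p$ only translates $\mathcal A(p)$. If $p$ has leading coefficient $a$ and $a\lambda^{d-1}=1$, then $\tilde p(u)=p(\lambda u)/\lambda$ is monic and $S_p(\lambda u)=\lambda S_{\tilde p}(u)$. Hence

$$\operatorname{area}\mathcal A(p)=|a|^{-2/(d-1)}\operatorname{area}\mathcal A(\tilde p). \tag{4}$$

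The next lemma is an explicit instance of the characterization of Newton maps by Rückert and Schleicher [11].

**Lemma 1.** *Let $p$ be monic of degree $d\ge2$ and let $q$ be a primitive of*

$$q'=\sum_{j=2}^d\frac{p^{\,j-2}\,p^{(j)}}{j!}. \tag{5}$$

*Then $q'$ is monic, $\deg q=(d-1)^2$, and $S_p$ is the iteration function of Newton's method for $pe^q$.*

**Proof.** If $p(z)\ne0$, Taylor's formula gives

$$[z,z+p(z);p]=\frac{p(z+p(z))-p(z)}{p(z)}=p'(z)+p(z)q'(z),$$

and $(pe^q)'=(p'+pq')e^q$. The term of index $j$ in (5) has degree $(d-1)j-d$. The highest degree therefore occurs only for $j=d$. That term is $p^{d-2}$, which is monic of degree $(d-1)^2-1$. □

## 3. Accessibility of Newton's method for $pe^q$

In this section, $p$ is any polynomial of degree $d\ge1$ and $q$ is any polynomial of degree $n\ge3$ such that $q'$ is monic. We put $m=d+n$ and

$$N(z)=z-\frac{p(z)}{p'(z)+p(z)q'(z)}.$$

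A point *escapes* if all its iterates under $N$ are defined and tend to $\infty$. The points that do not escape form a Borel set $\mathcal K(p,q)$, which contains the basins of all the roots.

We use two known results.

**(R1)** (Koebe and Bieberbach; see [12, Chapter 2].) If $\varphi$ is holomorphic and injective on $B(\zeta,r)$, then its image contains $B(\varphi(\zeta),r|\varphi'(\zeta)|/4)$, and $|\varphi''(\zeta)/\varphi'(\zeta)|\le4/r$.

**(R2)** (Pólya for discs, Crane in general [10, Theorem 2].) If $f$ is a monic polynomial of degree $\nu\ge1$ and $E\subset\mathbb C$ is measurable, then

$$\operatorname{area}f^{-1}(E)\le\pi\,(\operatorname{area}E/\pi)^{1/\nu}.$$

### 3.1. One step of the method

Let $Z$ be the set of zeros of $pq'$ and let $\Sigma=q(Z)$. The set $\Sigma$ has fewer than $m$ points and contains all the critical values of $q$.

Let $U$ be a convex domain disjoint from $\Sigma$. Every local inverse of $q$ at a point of $U$ extends to a holomorphic function $\varphi$ on $U$ with $q\circ\varphi=\mathrm{id}$. We call $\varphi$ a *branch*. It is injective and omits $Z$, so we can choose holomorphic logarithms and define

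$$H=\log(p\circ\varphi),\qquad J=\log(q'\circ\varphi),\qquad L=H+\tfrac12J.$$

We show that, far from $\Sigma$, the map $N$ is very nearly a translation in the coordinate $\zeta+L(\zeta)$, where $\zeta=q(z)$. Coordinates of this kind are classical at parabolic fixed points [13, §10]. The use of univalent inverse branches in the analysis of Newton's method goes back to Smale [14].

**Lemma 2.** *Let $\zeta=q(z)$ and suppose that $\delta=\operatorname{dist}(\zeta,\Sigma)\ge100d$. Let $\varphi$ be the branch on $B(\zeta,\delta)$ with $\varphi(\zeta)=z$. Then $N(z)$ is defined and equals $\varphi(\zeta^+)$, where*

$$|\zeta^+-\zeta+1|\le\frac1{10},\qquad\bigl|\zeta^++L(\zeta^+)-\zeta-L(\zeta)+1\bigr|\le\frac{200d^2}{\delta^2}. \tag{6}$$

**Proof.** Put $\varepsilon=d/\delta$, so that $1/\delta\le\varepsilon\le1/100$. For $\xi\in B(\zeta,\delta)$, we apply (R1) on the disc with centre $\xi$ and radius $r=\delta-|\xi-\zeta|$. Since $\varphi$ omits $Z$, we have $|\varphi'(\xi)/(\varphi(\xi)-a)|\le4/r$ for all $a\in Z$. Moreover, $J'=-\varphi''/\varphi'$. Therefore

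$$|H'(\xi)|\le\frac{4d}r,\qquad|J'(\xi)|\le\frac4r,\qquad|L'(\xi)|\le\frac{6d}r. \tag{7}$$

Below, derivatives without an argument are evaluated at $\zeta$.

As $\varphi'=1/q'(z)$ and $|H'|\le4\varepsilon$, the point $N(z)$ is defined and

$$N(z)=z-\sigma\varphi',\qquad\sigma=\frac1{1+H'},\qquad|\sigma|\le\frac{25}{24},\qquad|\sigma-1|\le\frac{25}6\varepsilon.$$

Consider

$$\chi(t)=q(z+t\varphi')-\zeta=t+\tfrac12J't^2+\sum_{j\ge3}c_jt^j.$$

If $|t|<\delta/4$, then $z+t\varphi'$ lies in $\varphi(B(\zeta,\delta))$ by (R1). Hence $|\chi(t)|<\delta$ and $z+t\varphi'=\varphi(\zeta+\chi(t))$. It follows that $N(z)=\varphi(\zeta^+)$ with $\zeta^+=\zeta+\chi(-\sigma)$. Cauchy's estimates also give $|c_j|\le\delta(4/\delta)^j$.

From $-\sigma=-1+H'-(H')^2\sigma$ we obtain $\zeta^+-\zeta+1=L'+E_1$, where

$$|E_1|\le|H'|^2|\sigma|+\tfrac12|J'|\,|\sigma^2-1|+\frac{64|\sigma|^3}{\delta^2(1-4|\sigma|/\delta)}\le(17+18+76)\varepsilon^2=111\varepsilon^2.$$

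Thus $|\zeta^+-\zeta+1|\le6\varepsilon+111\varepsilon^2\le8\varepsilon$, which proves the first inequality in (6).

By (7), $|L'(\xi)|\le12\varepsilon$ on $B(\zeta,\delta/2)$. For $|\xi-\zeta|\le1.1$, Cauchy's estimate with radius $0.48\,\delta$ then gives $|L''(\xi)|\le25\varepsilon^2$. Consequently,

$$L(\zeta^+)-L(\zeta)=L'\cdot(\zeta^+-\zeta)+E_2,\qquad|E_2|\le16\varepsilon^2.$$

The second expression in (6) is therefore

$$|E_1+L'\cdot(\zeta^+-\zeta+1)+E_2|\le(111+48+16)\varepsilon^2\le200\varepsilon^2.\qquad\square$$

### 3.2. Starting points that escape

The function $L$ need not be bounded. However, the oscillation of its imaginary part is controlled by the degrees alone, and this is what makes our estimates uniform.

**Lemma 3.** *For every branch on a convex domain $U$ disjoint from $\Sigma$, and all $\zeta,\zeta'\in U$,*

$$|\operatorname{Im}L(\zeta')-\operatorname{Im}L(\zeta)|\le\pi m^2.$$

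**Proof.** The segment $[\zeta,\zeta']$ lies on a line $\{\xi:\operatorname{Im}(e^{-i\theta}\xi)=b\}$. Its image $\gamma$ under $\varphi$ is a simple arc that avoids $Z$. Fix $a\in Z$. If a point $a+te^{i\beta}$, with $t\in\mathbb R$, belongs to $\gamma$, then

$$\operatorname{Im}\bigl(e^{-i\theta}q(a+te^{i\beta})\bigr)-b=0.$$

This is a real polynomial equation in $t$ of degree at most $n$, and the coefficient of $t^n$ is $\sin(n\beta-\theta)/n$. So all but finitely many lines through $a$ meet $\gamma$ in at most $n$ points.

Suppose that a continuous argument of $z-a$ changed by more than $n\pi$ along $\gamma$. It would take the values $\beta,\beta+\pi,\dots,\beta+n\pi$ for every $\beta$ in some interval. Infinitely many lines through $a$ would then meet $\gamma$ in at least $n+1$ points, which is impossible. Hence the change is at most $n\pi$ in absolute value.

Up to a constant, $\operatorname{Im}L$ is a combination of the functions $\arg(\varphi-a)$, $a\in Z$, with positive weights whose sum is $d+(n-1)/2\le m$. The lemma follows. □

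**Lemma 4.** *Let $W=10m^2$. If $|\operatorname{Im}(q(z_0)-c)|>2W$ for every $c\in\Sigma$, then $z_0$ escapes.*

**Proof.** Since $m\ge d+3$, the inequality between the arithmetic and geometric means gives $m^2\ge12d$ and $m^3\ge20d^2$. In particular, $W\ge100d$.

Let $\zeta_0=q(z_0)$. The strip $U=\{\zeta:|\operatorname{Im}(\zeta-\zeta_0)|<2W\}$ is disjoint from $\Sigma$. Let $\varphi$ be the branch on $U$ with $\varphi(\zeta_0)=z_0$. We prove by induction that the iterates $z_j$ of $z_0$ are defined and that

$$z_j=\varphi(\zeta_j)\quad\text{with}\quad|\operatorname{Im}(\zeta_j-\zeta_0)|\le W. \tag{8}$$

Assume (8) for $j\le k$. For these $j$ and all $c\in\Sigma$ we have $|\operatorname{Im}(\zeta_j-c)|\ge W$. So $\delta_j=\operatorname{dist}(\zeta_j,\Sigma)\ge100d$, and Lemma 2 applies at $z_j$. The branch used there agrees with $\varphi$ on the convex set $U\cap B(\zeta_j,\delta_j)$, which contains $\zeta_j^+$, and the two functions $L$ differ on this set by a constant.

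Hence $z_{k+1}=\varphi(\zeta_{k+1})$ with $\zeta_{k+1}\in U$, and (6) holds for each pair $\zeta_j,\zeta_{j+1}$ with $j\le k$. In particular,

$$\operatorname{Re}\zeta_{j+1}\le\operatorname{Re}\zeta_j-0.9. \tag{9}$$

By (9), an interval of length $\ell$ contains at most $1+\ell/0.9$ of the numbers $\operatorname{Re}\zeta_0,\dots,\operatorname{Re}\zeta_k$. We apply this to the superlevel sets of $t\mapsto(W^2+(t-\operatorname{Re}c)^2)^{-1}$ and integrate over the levels. This yields

$$\sum_{j=0}^k\frac1{\delta_j^2}\le\sum_{c\in\Sigma}\sum_{j=0}^k\frac1{W^2+(\operatorname{Re}(\zeta_j-c))^2}\le m\Bigl(\frac1{W^2}+\frac\pi{0.9\,W}\Bigr)\le\frac{4m}W.$$

We now sum the second inequality in (6) over $j\le k$, take imaginary parts and use Lemma 3:

$$|\operatorname{Im}(\zeta_{k+1}-\zeta_0)|\le\pi m^2+\frac{800d^2m}W=\pi m^2+\frac{80d^2}m\le(\pi+4)m^2<W.$$

This completes the induction. By (9), $q(z_k)=\zeta_k\to\infty$, so $z_k\to\infty$. □

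### 3.3. Area of the set of points that do not escape

By Lemma 4, $q$ maps $\mathcal K(p,q)$ into finitely many horizontal strips. These have infinite area, so (R2) cannot be applied directly.

**Lemma 5.** *If $I\subset\mathbb R$ is a Borel set of length at most $\omega$, where $0<\omega<\infty$, then*

$$\operatorname{area}\{z:\operatorname{Im}q(z)\in I\}\le\pi\,(2n^3\omega)^{2/n}.$$

**Proof.** Let $V$ be the set of critical values of $q$. It has fewer than $n$ points. Given $M>0$, we split $\mathbb R+iI$ into

$$\Gamma_1=\{\zeta\in\mathbb R+iI:\ |\operatorname{Re}(\zeta-v)|\le M\text{ for some }v\in V\}$$

and the remainder $\Gamma_2$. We have $\operatorname{area}\Gamma_1\le2nM\omega$. Since $nq$ is monic, (R2) gives

$$\operatorname{area}q^{-1}(\Gamma_1)\le\pi\,(2n^3M\omega/\pi)^{1/n}. \tag{10}$$

Next, let $\zeta\notin V$ and $\rho=\operatorname{dist}(\zeta,V)$. On $B(\zeta,\rho)$, the polynomial $q$ has $n$ holomorphic inverses $\varphi_1,\dots,\varphi_n$ with disjoint images. By the mean value inequality, the image of $\varphi_j$ has area at least $\pi\rho^2|\varphi_j'(\zeta)|^2$. By (R2), the union of the images has area at most $\pi(n\rho)^{2/n}$. Therefore

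$$\sum_{q(z)=\zeta}\frac1{|q'(z)|^2}\le n^{2/n}\rho^{2/n-2}.$$

The integral of the left-hand side over $\Gamma_2$ is the area of $q^{-1}(\Gamma_2)$. On $\Gamma_2$ we have $\rho^{2/n-2}\le\sum_{v\in V}|\operatorname{Re}(\zeta-v)|^{2/n-2}$. As $n\ge3$, it follows that

$$\operatorname{area}q^{-1}(\Gamma_2)\le2n^{1+2/n}\omega\int_M^\infty t^{2/n-2}\,dt=\frac{2n^{2+2/n}\omega}{n-2}\,M^{2/n-1}. \tag{11}$$

Take $M=n^3\omega$. Then (10) is at most $\pi M^{2/n}$. Since $n^{2/n}<2.1$, (11) is at most $4.2\,M^{2/n}/n$. Finally, $4.2/\pi<2\log2$, so that $1+4.2/(\pi n)\le2^{2/n}$. □

**Theorem 6.** *Let $p$ be a polynomial of degree $d\ge1$, and let $q$ be a polynomial of degree $n\ge3$ with $q'$ monic. Then*

$$\operatorname{area}\mathcal K(p,q)\le\pi\,\bigl(80\,n^3(n+d)^3\bigr)^{2/n}.$$

**Proof.** By Lemma 4, $\operatorname{Im}q$ maps $\mathcal K(p,q)$ into

$$I=\bigcup_{c\in\Sigma}[\operatorname{Im}c-2W,\ \operatorname{Im}c+2W].$$

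The length of $I$ is at most $4Wm=40m^3$, and Lemma 5 applies. □

Some dependence on $d$ is necessary, and the factor $\pi$ cannot be lowered. For $p=z^d$ and $q=z^n/n$ we have

$$N(z)=z\Bigl(1-\frac1{d+z^n}\Bigr).$$

The factor in parentheses has modulus less than one if $|z|^n<d-\frac12$. So the basin of $0$ has area at least $\pi(d-\frac12)^{2/n}$. This bound and that of Theorem 6 both tend to $\pi$ if $n\to\infty$ and $\log d=o(n)$.

## 4. Accessibility of Steffensen's method

### 4.1. The largest area of the attraction basins

We can now answer the question posed in the introduction.

**Theorem 7.** *Let $d\ge3$ and $n=(d-1)^2$. For every monic complex polynomial of degree $d$, Steffensen's sequence tends to $\infty$ from all starting points outside a set of area at most*

$$\beta_d=\pi\,\bigl(80\,n^3(n+d)^3\bigr)^{2/n}.$$

*Moreover,*

$$\pi\,9^{-1/(d-1)}\le\alpha_d\le\beta_d\le\pi\,\bigl(80\,d^{12}\bigr)^{2/(d-1)^2}. \tag{12}$$

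*In particular, $\sup_{d\ge3}\alpha_d<\infty$ and $\lim_{d\to\infty}\alpha_d=\pi$. On the other hand, $\alpha_2=\infty$.*

**Proof.** The first assertion follows from Lemma 1 and Theorem 6, since $n\ge4$. Together with $n(n+d)\le d^4$, it gives the upper bounds in (12).

For the lower bound, take $p(z)=z^d-z$ and put $u=z^{d-1}$. Then $z+p(z)=uz$, and

$$[z,uz;p]=\frac{u^{d+1}-2u+1}{u-1},\qquad S_p(z)=z\,\frac{u^{d+1}-u^2}{u^{d+1}-2u+1}.$$

If $|u|\le1/3$, then

$$|S_p(z)|\le\frac{1/81+1/9}{1/3-1/81}\,|z|=\frac5{13}|z|.$$

So $\mathcal A(p)$ contains $B(0,3^{-1/(d-1)})$.

For $d=2$, take $p(z)=z^2$, so that

$$S_p(z)=z\,\frac{z+1}{z+2}=z-1+\frac2{z+2}.$$

Let $G=\{z:\operatorname{Re}z\ge-\frac12,\ |\operatorname{Im}z|\le\frac12\}$. For $z\in G$ and $t=\operatorname{Re}z+2$, we have $\frac94\le|z+2|^2\le\frac{10}9t^2$. Hence

$$|\operatorname{Im}S_p(z)|=\Bigl(1-\frac2{|z+2|^2}\Bigr)|\operatorname{Im}z|\le\frac12,\qquad\operatorname{Re}S_p(z)\ge t-3+\frac9{5t}\ge\frac6{\sqrt5}-3>-\frac12.$$

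Thus $S_p(G)\subset G$. The quotient $|z+1|/|z+2|$ has a maximum less than one on each compact subset of $G$, so every orbit in $G$ tends to $0$. The area of $G$ is infinite. □

### 4.2. Polynomials with widely spread roots

If the roots of a polynomial are dilated, the basins of Newton's method are dilated with them. Steffensen's method behaves in the opposite way.

**Theorem 8.** *Fix $d\ge3$. For every $\eta>0$ there is $\Delta_0$ such that $\operatorname{area}\mathcal A(p)<\eta$ for every monic $p$ of degree $d$ whose set of roots has diameter at least $\Delta_0$.*

**Proof.** Suppose not. Then there are monic polynomials $p_k$ of degree $d$, with $\operatorname{area}\mathcal A(p_k)\ge\eta$, whose sets of roots have diameters $\Delta_k\to\infty$. After translations, $p_k(0)=0$. Along a subsequence, the polynomials $f_k(u)=\Delta_k^{-d}p_k(\Delta_ku)$ converge to a monic polynomial $f$ whose set of roots has diameter one.

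Let $q_k$ correspond to $p_k$ as in Lemma 1, and let $n=(d-1)^2$. By (5),

$$\Delta_k^{-d(d-2)}q_k'(\Delta_ku)=\sum_{j=2}^d\Delta_k^{-(d-1)(d-j)}\,\frac{f_k(u)^{j-2}f_k^{(j)}(u)}{j!}\longrightarrow f(u)^{d-2}$$

locally uniformly. By Hurwitz's theorem, for large $k$ the polynomial $q_k'$ has two zeros $b,b'$ with $|b-b'|\ge\Delta_k/2$. Every point is at distance at least $\Delta_k/4$ from one of them. We apply (R2) to the monic polynomials $q_k'/(z-b)$ and $q_k'/(z-b')$ and obtain, for every $T>0$,

$$\operatorname{area}\{|q_k'|\le T\}\le2\pi\,(4T/\Delta_k)^{2/(n-2)}.$$

Now take $I$ as in the proof of Theorem 6, put $\omega=40(n+d)^3$, and define $\Gamma_1,\Gamma_2$ as in the proof of Lemma 5, with $M>0$ arbitrary. The integral of $|q_k'|^2$ over $q_k^{-1}(\Gamma_1)$ equals $n\operatorname{area}\Gamma_1\le2n^2M\omega$. This bounds the area of the part of $q_k^{-1}(\Gamma_1)$ where $|q_k'|>T$. Together with (11), we get

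$$\operatorname{area}\mathcal A(p_k)\le\frac{2n^{2+2/n}\omega}{n-2}M^{2/n-1}+\frac{2n^2M\omega}{T^2}+2\pi\Bigl(\frac{4T}{\Delta_k}\Bigr)^{2/(n-2)}.$$

Choosing first $M$, then $T$ and then $k$ large, we make each term less than $\eta/3$. This is a contradiction. □

### 4.3. The predictor–corrector method

The method of [1] performs $N_0$ steps of (3) and starts (2) at $x_{N_0}$. We show that one predictor step already removes the barrier of Theorem 7.

**Theorem 9.** *Let $d\ge3$, $R\ge16(d+1)$ and $p_R(z)=z^d-R^{d-1}z$. For every $N_0\ge1$, the predictor–corrector method converges to $0$ from every point of $B(0,r)$, where*

$$r=\Bigl(\frac R{16(d+1)}\Bigr)^{1/d}.$$

*Thus, as $R\to\infty$, the area of its attraction basins tends to infinity, while $\operatorname{area}\mathcal A(p_R)\to0$.*

**Proof.** Put $A=R^{d-1}$. First, let $|z|\le R/(8A)$ and $y=z+p_R(z)$. Then $|z|\le1\le R/4$ and $|y|\le(A+2)|z|\le R/4$. With $s=\sum_{j=0}^{d-1}z^jy^{d-1-j}$ we have

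$$[z,y;p_R]=s-A,\qquad S_{p_R}(z)=z\,\frac{s-z^{d-1}}{s-A}.$$

Both $|s|$ and $|s-z^{d-1}|$ are at most $d\,4^{1-d}A\le3A/16$. So $|S_{p_R}(z)|\le\frac3{13}|z|$, and (2) converges to $0$ from $z$.

Second, let $|x_0|\le r$. Method (3) reads

$$x_{j+1}=x_j\,\frac{d\,x_0^{d-1}-x_j^{d-1}}{d\,x_0^{d-1}-A}.$$

As $r\ge1$, we have $(d+1)r^{d-1}\le(d+1)r^d=R/16\le A/16$. By induction,

$$|x_{j+1}|\le\frac{2(d+1)r^{d-1}}A\,|x_j|\le|x_j|.$$

In particular, $|x_{N_0}|\le|x_1|\le2(d+1)r^d/A=R/(8A)$, and the first part applies at $z=x_{N_0}$. The assertion about $\mathcal A(p_R)$ follows from Theorem 8. □

## 5. Application

For $p(z)=z^3-1$, formula (5) gives $q'(z)=z^3+3z-1$. Hence the picture of Steffensen's method in [1, Fig. 2] is also the picture of Newton's method for

$$(z^3-1)\exp\Bigl(\frac{z^4}4+\frac{3z^2}2-z\Bigr).$$

By Lemma 4, the imaginary part of the exponent is bounded on the three basins. By Theorem 7, the iterates tend to $\infty$ from all points outside a set of finite area. Along these orbits $x_{k+1}-x_k\sim-x_k^{-3}\to0$, so a stopping test based only on the length of the step eventually accepts a point that is far from every root.

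Table 1 shows the bounds (12), rounded outwards.

**Table 1.** Bounds for $\alpha_d$.

| $d$ | 3 | 4 | 6 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|
| $\pi\,9^{-1/(d-1)}$ | 1.04 | 1.51 | 2.02 | 2.46 | 2.79 | 3.07 |
| $\beta_d$ | 4164 | 200 | 22.1 | 6.78 | 3.92 | 3.19 |

The pictures in [1] are drawn on the square $[-2.5,2.5]^2$, whose area is $25$. For any monic polynomial of degree $20$, a uniformly random starting point in this square leads Steffensen's method to a root with probability less than $0.16$.

A common variant of (2) uses $y_k=x_k+\gamma F(x_k)$ with $\gamma\ne0$. This is Steffensen's method for $\gamma F$. By (4), if $p$ is monic of degree $d\ge3$, the basins of this variant have total area at most $\alpha_d|\gamma|^{-2/(d-1)}$. They can therefore cover almost all of the square only if

$$|\gamma|\le(\alpha_d/25)^{(d-1)/2}.$$

This bound is exponentially small in $d$, and it is below $3\cdot10^{-8}$ for $d=20$.

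The upper bound $\beta_d$ is crude in low degree, and we have not determined $\alpha_d$ for any single $d\ge3$. From (12),

$$\pi-O(1/d)\le\alpha_d\le\pi+O(d^{-2}\log d).$$

We do not know whether $\alpha_d<\pi$ for all large $d$.
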